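# How Many Base Points Does a Score-Based Calibration Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel calibration-conditional Stein discrepancy (KCCSD) test of Glaser et al. (2023) compares predictions through their scores at $m$ random base points, but its consistency theory concerns the limit $m=\infty$. We determine what a fixed $m$ achieves. For exponential families, we find the exact number of base points needed for consistency, and show that no test can save more than one score evaluation per prediction. This number is $\lceil (d+1)/2\rceil$ for Gaussians on $\mathbb R^d$. In contrast, one base point suffices for tanh networks of any depth and width with generic weights. Without parametric assumptions, no $m$ suffices. However, if the predictions have bounded, Lipschitz log-densities relative to a Gaussian, a model that escapes the test has kernel calibration error exponentially small in $m$, and its credible bounds have coverage error $O(1/m)$. The latter rate is optimal among all tests.

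## 1 Introduction

A probabilistic model is calibrated if, given its prediction, the outcome is distributed according to that prediction. Checking this is difficult when predictions are unnormalized densities, as they often are in simulation-based inference. The squared kernel calibration error (SKCE) of Widmann et al. (2021), for instance, involves expectations under every prediction.

Glaser et al. (2023) avoid these expectations by combining a conditional Stein discrepancy with a kernel built from the generalized Fisher divergence $\int\|s_p-s_q\|^2\,d\nu$. They obtain consistency from the universality of this kernel. Their algorithm, however, replaces $\nu$ by $m$ samples, with $m=10$ in their experiments. The resulting kernel sees only $md$ numbers from each prediction, and is in general not universal. Since $m$ determines the number of model evaluations, we ask how large it has to be.

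One might expect $m$ to act as a Monte Carlo sample size, and consistency to require enough base points to tell all predictions apart. We show that $m$ acts as a polynomial degree, and that the test can be consistent with far fewer points.

**Contributions** In Section 4, we characterize the number of base points needed on an exponential family, and prove a lower bound that applies to all tests making adaptive score evaluations. For Gaussians, half the points that identify a prediction are necessary and sufficient. In Section 5, we show that one base point suffices for a broad class of deep conditional energy-based models. In Section 6, we drop parametric assumptions and bound the miscalibration that can survive $m$ base points, with a matching lower bound for coverage. All proofs are in the supplementary material.

## 2 Background

**Notation** We write $P=P_{|X}$ for the random prediction of an outcome $Y\in\mathbb R^d$, and use the word *model* for the joint law of $(P,Y)$. The model is calibrated if $\mathbb P(Y\in\cdot\mid P)=P$ almost surely. Predictions have positive $C^1$ densities $f_P$ and scores $s_P=\nabla\log f_P$, and we always assume $\mathbb E\|s_P(Y)\|<\infty$. We abbreviate $\int g\,dP$ to $Pg$. The base measure $\nu$ has a positive density, also denoted by $\nu$.

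### 2.1 The KCCSD with Finitely Many Base Points

For base points $z=(z_1,\dots,z_m)$, the empirical kernel on predictions is
$$K_z(p,q)=\exp\Big(-\frac1{2m\sigma^2}\sum_{k=1}^m\|s_p(z_k)-s_q(z_k)\|^2\Big).$$
On outcomes we use a kernel $l(y,y')=\int e^{i\omega\cdot(y-y')}\Lambda(d\omega)$, where $\Lambda$ is a symmetric probability measure with full support and finite second moment. The Gaussian and inverse multiquadric kernels qualify. Let
$$H_l\big((p,y),(p',y')\big)=\big(s_p(y)+\nabla_y\big)\cdot\big(s_{p'}(y')+\nabla_{y'}\big)\,l(y,y').$$
Algorithm 3 of Glaser et al. (2023) draws $Z\sim\nu^{\otimes m}$ once. It then computes a U-statistic for $C(Z)$, where
$$C(z)=\mathbb E\big[K_z(P,P')\,H_l((P,Y),(P',Y'))\big]$$
and $(P',Y')$ is an independent copy of $(P,Y)$.

Under the usual second-moment conditions, the power of the test tends to one when $C(Z)>0$. When $C(Z)=0$, the U-statistic is degenerate, as it is under the null, and the bootstrap test has no asymptotic power beyond its level (Arcones and Giné, 1992). We therefore study when $C(Z)$ vanishes.

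### 2.2 Related Work

**Random Locations** Chwialkowski et al. (2015) and Jitkrittum et al. (2017, 2020) obtain consistent tests by evaluating an analytic witness function at random locations, and one location is enough. Base points play a different role, since they restrict what is seen of the conditioning variable. Analyticity alone is then insufficient, as the Gaussian family shows.

**Identification** An analytic family with $N$ parameters is identified by $2N+1$ generic evaluations (Sontag, 2002), which restores universality on that family. Any argument of this kind needs at least $N/d$ base points.

**Tools** Section 4 builds on the link between ridge functions and vanishing polynomials (Lin and Pinkus, 1993), whose probabilistic form is the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007). Section 6 is related to low-degree calibration (Gopalan et al., 2022) and uses complex interpolation in the manner of Barvinok (2016). Its lower bound adapts the moment matching used for mixtures of binomials (Tian et al., 2017).

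## 3 What the Base Points See

**Definition 3.1.** A model is *$m$-invisible* if $C(Z)=0$ almost surely. The test with $m$ base points is *consistent* on a class of models if $C(Z)>0$ almost surely for each miscalibrated model in the class.

Our lower bounds also cover tests other than the KCCSD.

**Definition 3.2.** A *$q$-query test* is a possibly randomized procedure that observes the outcomes of $n$ i.i.d. pairs $(P^i,Y^i)$, and accesses each $P^i$ only through at most $q$ evaluations of its score. The evaluation points may depend on everything observed so far.

The KCCSD test is an $(m+1)$-query test, since it also evaluates each score at its own outcome. Define
$$R_\omega=(s_P(Y)+i\omega)\,e^{i\omega\cdot Y},\qquad \Psi(z,u,\omega)=\mathbb E\Big[\exp\Big(i\sum_{k=1}^m u_k\cdot s_P(z_k)\Big)R_\omega\Big].$$

**Lemma 3.3.**

(i) A model is calibrated if and only if $\mathbb E[R_\omega\mid P]=0$ for all $\omega$.

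(ii) $C(z)=0$ if and only if $\Psi(z,\cdot,\cdot)\equiv0$, that is, $\mathbb E[R_\omega\mid s_P(z_1),\dots,s_P(z_m)]=0$ for all $\omega$.

The proof is given in Section A. In particular, the bandwidth $\sigma$ does not affect consistency, and adding base points never destroys it.

## 4 Exponential Families

Consider predictions
$$p_\theta(y)\propto f_0(y)\,e^{\theta\cdot T(y)},\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^N$ is nonempty and open, $f_0$ is positive and $C^1$, and $T:\mathbb R^d\to\mathbb R^N$ is real analytic with Jacobian $DT$. We assume that $\theta\cdot T$ is nonconstant for $\theta\ne0$, and that $\int\|\nabla p_\theta\|$ is locally bounded in $\theta$. The parameter $\theta(X)$ may be any measurable function of the input.

### 4.1 The Exact Threshold

**Definition 4.1** (Score rank). Let
$$\xi(z,u)=\sum_{k=1}^mDT(z_k)\,u_k,\qquad\Sigma_m=\{\xi(z,u):z_k,u_k\in\mathbb R^d\}\subset\mathbb R^N,$$
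with $\Sigma_0=\{0\}$. The *score rank* $m^*$ is the least $m$ such that no nonzero polynomial vanishes on $\Sigma_m$.

For comparison, let $m^\circ$ be the least number of points at which the scores determine $\theta$. For such points, $\xi(z,\cdot)$ is surjective. Hence $m^*\le m^\circ$, and $N/d\le m^\circ\le N$.

**Theorem 4.2.**

(i) If $m\ge m^*$, the test is consistent on the models with bounded $\theta(X)$.

(ii) There is a model with bounded $\theta(X)$ that is $m$-invisible for every $m<m^*$, although $\mathbb P(Y\in\cdot\mid P)$ is almost surely at total variation distance $1/4$ from $P$.

(iii) There is a calibrated model that every $(m^*-1)$-query test, at every sample size, rejects with the same probability as the model in (ii).

The proof is given in Section B.1. Thus the KCCSD is consistent with $m^*+1$ score evaluations per prediction, and no test is consistent with fewer than $m^*$.

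The base points must be drawn independently of the model. If the scores at $z$ do not determine $\theta$, the construction in (ii) also yields a miscalibrated model, depending on $z$, with $C(z)=0$.

### 4.2 Polynomial and Neural Statistics

For polynomial statistics, consistency costs at least half as much as identification.

**Proposition 4.3.** If $T$ is polynomial, then $m^\circ/2\le m^*\le m^\circ$. For Gaussians on $\mathbb R^d$ with unrestricted mean and covariance,
$$m^\circ=d+1,\qquad m^*=\lceil(d+1)/2\rceil.$$

With ten base points, the test is therefore consistent on Gaussian predictions exactly when $d\le19$.

Neural exponential families (Pacchiardi and Dutta, 2022) behave very differently. In the next statement, $\eta$ represents all layers before the last hidden one.

**Proposition 4.4.** Let $T_j(y)=\rho(w_j\cdot\eta(y)+b_j)$ for $j\le N$, where $\eta$ is a nonconstant analytic map and $\rho$ is the softplus, logistic or tanh function. Then $m^*=1$ for Lebesgue-almost every $(w_1,\dots,w_N)$.

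Both propositions are proved in Section B.2. The exceptional set in Proposition 4.4 cannot be removed. If $\eta$ is the identity and the $w_j$ have rational entries, then $\xi$ is a rational function of $2md$ variables, namely the $u_k$ and exponentials of the coordinates of the $z_k$. In that case $m^*\ge N/(2d)$.

## 5 One Base Point for Deep Energy-Based Models

Conditional energy-based models often feed $x$ and $y$ into the same network, and are then not exponential families. We consider scores of the form
$$s_{P_{|x}}(y)=s_0(y)+a(x)+G\big(\tanh(\beta(x)+Wy)\big).\tag{1}$$
Here $s_0$ is fixed, $W\in\mathbb R^{J\times d}$, tanh acts coordinatewise, and $G$ is $\mathbb R^d$-valued and analytic near $[-1,1]^J$. The maps $a$ and $\beta$ are measurable.

Equation (1) covers all densities proportional to $f_0(y)\exp\{\mathcal N(\tanh(\beta(x)+Wy))\}$, where $\mathcal N$ is a network of any depth with analytic activations and $\beta$ is any encoder of the input. It also covers Gaussian–Bernoulli restricted Boltzmann machines with input-dependent biases.

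**Theorem 5.1.** Suppose that the rows of $W$ are linearly independent over $\mathbb Q$, as holds for almost every $W$ whatever the width $J$. Then the test with one base point is consistent on the models of the form (1) with bounded $\beta$.

The proof is given in Section C. The idea is to move the base point to infinity along a ray. The hidden units then saturate at rationally independent exponential rates, which lets us vary their $J$ inputs independently. Invisibility becomes a convolution equation on $\mathbb R^J$, whose only compactly supported solution is zero.

## 6 General Unnormalized Densities

We now let $\nu$ be the standard Gaussian, the default choice of Glaser et al. (2023). For $B\ge1$, let $\mathcal M(B,L)$ be the class of models whose predictions satisfy
$$|\log(f_P/\nu)|\le B,\qquad\|s_P-s_\nu\|\le L\qquad\text{on }\mathbb R^d.$$

We measure miscalibration in two ways. The first is the SKCE with kernel $\exp(-\mathrm{MMD}_\kappa^2(p,p')/2\gamma^2)\,l(y,y')$, where $\kappa$ is a continuous positive definite kernel bounded by one.

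The second is the coverage of credible bounds. For a measurable $\varphi:\mathbb R^d\to\mathbb R$ whose law under $\nu$ has no atoms, let
$$U_\varphi=P\{y:\varphi(y)\le\varphi(Y)\}.$$
Then $\mathbb P(U_\varphi\le\alpha)$ is the coverage of the level-$\alpha$ upper credible bound for $\varphi(Y)$. It equals $\alpha$ for a calibrated model.

**Theorem 6.1.** There are $c,C>0$ depending only on $B$, and $C'$ depending only on $B$ and $\gamma$, such that every $m$-invisible model in $\mathcal M(B,L)$ satisfies
$$\mathrm{SKCE}\le C'(1+L)^2e^{-cm}$$
and
$$\sup_\varphi\sup_{\alpha\in[0,1]}|\mathbb P(U_\varphi\le\alpha)-\alpha|\le\frac Cm+C(1+L)e^{-cm}.$$

The constants do not depend on $d$, and rough scores cost only $O(\log(1+L))$ additional base points. A model violating either bound has $C(Z)>0$ with positive probability. Redrawing the base points for each pair of observations then gives a statistic with positive mean $\mathbb E\,C(Z)$.

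The proof, in Section D.1, tempers each prediction towards $\nu$ with a complex exponent $t$. It constructs a holomorphic function whose value at $t=1$ is the calibration error of interest. Invisibility forces this function to vanish to order $m+1$ at $t=0$.

**Proposition 6.2.** There is an absolute constant $c_0>0$ such that, for all $m,d\ge1$, some $m$-invisible model in $\mathcal M(1,2)$ satisfies
$$\mathbb P(U_\varphi\le0.05)\ge0.05+c_0/m\qquad\text{for }\varphi(y)=y_1.$$
Moreover, there is a calibrated model in $\mathcal M(1,2)$ that every $m$-query test rejects with the same probability as this one.

The proof is given in Section D.2. No finite $m$ is therefore consistent in general, and the coverage guarantee of the KCCSD has the best possible order in the number of score evaluations.

## 7 Conclusion

The KCCSD test does not need its empirical kernel to be universal, or even to separate predictions. On exponential families, the number of base points it needs is the score rank. On general densities, $m$ base points certify calibration against polynomials of degree $m$ in the log-density.

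These results describe which alternatives are detectable as the sample size grows, and they do not bound finite-sample power. In particular, the signal from a single base point may be very weak when the weights are close to satisfying a small integer relation. Quantifying the trade-off between base points and observations remains open.

# Supplementary Material

## A Proof of Lemma 3.3

Let $\mathcal A_pg=s_p\cdot g+\operatorname{div}g$ be the Stein operator. For any bounded random variable $\Phi$,
$$\mathbb E[\Phi R_\omega]=0\ \text{ for all }\omega\quad\Longrightarrow\quad\mathbb E[\Phi\,\mathcal A_Pg(Y)]=0\ \text{ for all }g\in C_c^1(\mathbb R^d,\mathbb R^d).\tag{A.1}$$
For smooth $g$ this follows from Fourier inversion, and for general $g$ by mollification.

(i) Suppose the model is calibrated. Then $\nabla f_P$ is almost surely integrable, and $\mathbb E[R_\omega\mid P]=\int\nabla(f_Pe^{i\omega\cdot y})\,dy=0$.

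Conversely, let $r_P$ be the conditional law of $Y$ given $P$. Almost surely, $\int(s_P+i\omega)e^{i\omega\cdot y}\,dr_P$ vanishes for all rational $\omega$, and hence for all $\omega$ by continuity. As in (A.1), $\int\mathcal A_Pg\,dr_P=0$ for all $g\in C^1_c$. Replacing $g$ by $g/f_P$ gives $\int f_P^{-1}\operatorname{div}g\,dr_P=0$. So $f_P^{-1}r_P$ has zero distributional gradient and is a multiple of Lebesgue measure. Thus $r_P=P$.

(ii) Let $u_1,\dots,u_m$ be i.i.d. $\mathcal N(0,I/(m\sigma^2))$. Then
$$K_z(p,q)=\mathbb E_u\exp\Big(i\sum_ku_k\cdot(s_p-s_q)(z_k)\Big),\qquad H_l\big((P,Y),(P',Y')\big)=\int R_\omega\cdot\overline{R'_\omega}\,\Lambda(d\omega).$$
By Fubini's theorem, $C(z)=\mathbb E_u\int\|\Psi(z,u,\omega)\|^2\Lambda(d\omega)$. The function $\Psi$ is jointly continuous and both mixing measures have full support, so $C(z)=0$ exactly when $\Psi(z,\cdot,\cdot)\equiv0$. The conditional formulation follows from uniqueness of Fourier transforms. ∎

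## B Exponential Families

### B.1 Proof of Theorem 4.2

Since $s_{p_\theta}=\nabla\log f_0+DT^\top\theta$, the function $\Psi(z,u,\omega)$ equals $\mathbb E[e^{i\theta\cdot\xi(z,u)}R_\omega]$ up to a factor of modulus one.

**Part (i).** Suppose that $C$ vanishes on a set $S$ of positive measure. We show that the model is calibrated. Fix $\omega$, and define the vector-valued polynomials
$$Q_n(\xi)=\mathbb E[(\theta\cdot\xi)^nR_\omega],\qquad n\ge0.$$
Replacing $u$ by $tu$ and differentiating at $t=0$ gives $Q_n(\xi(z,u))=0$ for all $z\in S$ and all $u$. This expression is analytic in $z$, so it vanishes for all $z$. Hence $Q_n$ vanishes on $\Sigma_m$, and $Q_n\equiv0$ because $m\ge m^*$.

As $\theta$ is bounded, summing the exponential series gives $\mathbb E[e^{i\theta\cdot\xi}R_\omega]=0$ for every $\xi\in\mathbb R^N$. Thus $\mathbb E[R_\omega\mid\theta]=0$, and Lemma 3.3(i) applies.

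**Part (ii).** Let $Q$ be a nonzero real polynomial vanishing on $\Sigma_{m^*-1}$. This set is closed under scalar multiplication, so we may take $Q$ homogeneous.

Choose a closed ball $\Theta_0\subset\Theta$ so small that $\underline p(y)=\min_{\theta\in\Theta_0}p_\theta(y)$ has integral greater than $1/2$. Choose $h\in C_c^\infty(\mathbb R^d)$ with
$$|h|<\underline p,\qquad\int h=0,\qquad\int|h|=1/2.$$
For a nonzero smooth real function $\chi$ supported in $\Theta_0$, put $\psi=Q(\partial)^2\chi$. Its Fourier transform is $\hat\psi=\pm Q^2\hat\chi$, so $\psi\ne0$, and we scale $\chi$ so that $\int|\psi|=1$.

Let $\theta$ have density $|\psi|$, let $P=p_\theta$, and let $Y$ given $\theta$ have density
$$p_\theta+\operatorname{sign}(\psi(\theta))\,h.$$
Since $P$ determines $\theta$, the total variation distance is $1/4$. The term $p_\theta$ contributes nothing to $\mathbb E[R_\omega\mid\theta]$, so
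$$\mathbb E[e^{i\theta\cdot\xi}R_\omega]=\iint\psi(\theta)e^{i\theta\cdot\xi}\,\big(\nabla\log f_0(y)+DT(y)^\top\theta+i\omega\big)\,e^{i\omega\cdot y}h(y)\,dy\,d\theta.$$
The right side is linear in $(\hat\psi(\xi),\nabla\hat\psi(\xi))$. Both vanish wherever $Q$ does, because of the factor $Q^2$. Hence $C\equiv0$ for every $m<m^*$.

For the remark after the theorem, take instead a nonzero linear $Q$ vanishing on the proper subspace $\{\xi(z,u):u\in\mathbb R^{md}\}$.

**Part (iii).** Let $q=m^*-1$. The calibrated model has the same law of $\theta$, with $Y\sim p_\theta$. The two joint densities differ by $\psi(\theta)h(y)$.

A query at $z$ depends on $\theta$ only through its orthogonal projection on $V(z)=\operatorname{range}DT(z)$. We claim the following for $0\le j\le q$. Suppose $V$ is a sum of at most $q-j$ such ranges, and $F(\theta)$ is the bounded output of a deterministic adaptive strategy with at most $j$ queries. Then $F\psi$ integrates to zero over every translate of $V^\perp$.

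For $j=0$, the function $F$ is constant. Since $V\subset\Sigma_q$, the transform $\hat\psi$ vanishes on $V$, and the claim follows from the Fourier slice theorem.

For $j\ge1$, let $z$ be the first query and $V'=V+V(z)$. Slice the translate of $V^\perp$ into translates of $V'^\perp$. On each slice the first answer is constant and at most $j-1$ queries remain. The induction hypothesis and Fubini's theorem give the claim.

Taking $j=q$ and $V=\{0\}$ yields $\int F\psi=0$.

Now change the $n$ data pairs from one model to the other, one at a time. Fix the internal randomness of the test, the other pairs, and the outcome $y$ of the current pair. The decision is then a function $F(\theta)$ as above. So the rejection probability does not change at any step. ∎

### B.2 Computing the Score Rank

*Proof of Proposition 4.3.* We use the tangent space computation behind Terracini's lemma. By symmetry of second derivatives, the range of the Jacobian of $\xi$ at $(z,u)$ is spanned by the columns of
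$$DT(z_k)\quad\text{and}\quad\partial_{u_k}DT(z_k),\qquad k\le m,\tag{B.1}$$
where $\partial_{u_k}$ is the derivative in the direction $u_k$.

For $m=m^*$, the polynomials $\xi_1,\dots,\xi_N$ are algebraically independent. In characteristic zero, this is equivalent to their Jacobian having rank $N$ at some point. At such a point, replace each derivative in (B.1) by a difference quotient with a small step $\varepsilon$. The columns still span $\mathbb R^N$. So the $2m^*$ points $z_k$ and $z_k+\varepsilon u_k$ determine $\theta$, and $m^\circ\le2m^*$.

Gaussian scores have the form $b-Ay$ with $A$ symmetric, and are determined by $d+1$ affinely independent points. Any $d$ points lie in the zero set of a nonconstant affine function, whose square has zero gradient there. Hence $m^\circ=d+1$, and $m^*\ge\lceil(d+1)/2\rceil$.

Conversely, if $2m-1\ge d$, choose $(z,u)$ so that the vectors $z_k-z_1$ and $u_k$ span $\mathbb R^d$. A parameter $(A,b)$ orthogonal to (B.1) satisfies $Az_k=b$ and $Au_k=0$ for all $k$, so it is zero. The Jacobian therefore has rank $N$. Thus $\Sigma_m$ has nonempty interior, and $m^*\le m$. ∎

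*Proof of Proposition 4.4.* Take $m=1$. We first find one choice of weights for which $\xi_1,\dots,\xi_N$ are algebraically independent.

Choose $w$ such that $\tau=w\cdot\eta$ is nonconstant. Set $w_j=\lambda_jw$, with $\lambda_1,\dots,\lambda_N$ linearly independent over $\mathbb Q$. Where $\nabla\tau(z)\neq0$, choose $u$ with $u\cdot\nabla\tau(z)=1$. Then
$$\xi_j=\lambda_j\rho'(\lambda_j\tau+b_j)=r_j(e^{\lambda_j\tau}),$$
where $r_j$ is a nonconstant rational function, and the values of $\tau$ include an interval.

Suppose that a polynomial $Q$ vanishes at these points. The numerator of $Q(r_1(t_1),\dots,r_N(t_N))$ then vanishes along $t_j=e^{\lambda_j\tau}$. Its monomials become distinct exponentials in $\tau$, which are linearly independent, so the numerator is zero. The image of $t\mapsto(r_j(t_j))_j$ has nonempty interior, and hence $Q=0$.

For each $n$, linear independence of the monomials of degree at most $n$ in $\xi$ is therefore witnessed by a nonzero determinant of evaluations at finitely many points $(z,u)$. This determinant is analytic in the weights, so it is nonzero for almost all weights. Intersecting over $n$ completes the proof. ∎

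## C Proof of Theorem 5.1

We first delete the coordinates on which $G$ does not depend. Then no $\partial_jG$ vanishes identically on $(-1,1)^J$.

Suppose that $C(z)=0$ on a subset of $\mathbb R^d$ of positive measure. Fix $\omega$ and $u$ in $\mathbb R^d$, and let $R$ be one component of $R_\omega$. For $\tau\in\mathbb R^J$, set
$$F_u(\tau)=e^{iu\cdot G(\tanh\tau)},\qquad\Gamma(\tau)=\mathbb E\big[e^{iu\cdot a}F_u(\beta+\tau)\,R\big].$$
Since $\beta$ is bounded, $\Gamma$ is real analytic. By Lemma 3.3(ii), $\Gamma(Wz)=0$ on a set of positive measure, and hence for every $z\in\mathbb R^d$.

**Step 1: $\Gamma$ vanishes on all of $\mathbb R^J$.** Choose $e\in\mathbb R^d$ such that the coordinates of $\lambda=We$ are linearly independent over $\mathbb Q$. By the assumption on $W$, this excludes only countably many hyperplanes.

Put $\epsilon_j=\operatorname{sign}\lambda_j$ and $t_j=e^{-2\epsilon_j\tau_j}$. Then
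$$\tanh(\beta_j+\tau_j)=\epsilon_j\,\frac{1-e^{-2\epsilon_j\beta_j}t_j}{1+e^{-2\epsilon_j\beta_j}t_j}.$$
The function $G$ is analytic near the vertex $\epsilon$, and $\beta$ is bounded. So $F_u(\beta+\tau)$, as a function of $t$, is holomorphic and uniformly bounded on a polydisc around $0$ that does not depend on $\beta$. Thus, for small $t$,
$$\Gamma(\tau)=\sum_{k\in\mathbb N^J}c_kt^k,$$
with absolute convergence. Along the ray $\tau=s\lambda$, this gives
$$\sum_kc_k\exp\Big(-2s\sum_jk_j|\lambda_j|\Big)=0\qquad\text{for all large }s.$$
The rates $\sum_jk_j|\lambda_j|$ are distinct, and only finitely many lie below any given bound. If some $c_k$ were nonzero, we could divide by the slowest-decaying nonzero term and let $s\to\infty$, obtaining $1=0$. So all $c_k$ vanish. Then $\Gamma$ vanishes on an open subset of $\mathbb R^J$, and hence everywhere.

**Step 2: deconvolution.** The mixed derivative
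$$D_u(\tau)=\partial_1\cdots\partial_JF_u(\tau)=\big(\partial_1\cdots\partial_Je^{iu\cdot G}\big)(\tanh\tau)\prod_j(1-\tanh^2\tau_j)$$
is integrable on $\mathbb R^J$.

By analyticity, there is a point of $(-1,1)^J$ at which all $\partial_jG$ are nonzero. At that point, $e^{-iu\cdot G}\partial_1\cdots\partial_Je^{iu\cdot G}$ is a polynomial in $u$ with nonzero leading part $i^J\prod_j(u\cdot\partial_jG)$. Hence $D_u\not\equiv0$ for a dense set of $u$.

Fix such a $u$. Step 1 gives $\mathbb E[e^{iu\cdot a}D_u(\beta+\tau)R]=0$ for all $\tau$. Taking Fourier transforms in $\tau$,
$$\Big(\int D_u(\tau)e^{-i\zeta\cdot\tau}d\tau\Big)\ \mathbb E\big[e^{iu\cdot a+i\zeta\cdot\beta}R\big]=0\qquad\text{for all }\zeta\in\mathbb R^J.$$
The first factor is nonzero on an open set. The second is analytic in $\zeta$, so it vanishes identically. By continuity, this holds for every $u$. (If $J=0$, it is simply the statement $\Gamma=0$.)

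We conclude that $\mathbb E[R_\omega\mid a,\beta]=0$ for all $\omega$. Since $P$ is a function of $(a,\beta)$, the model is calibrated by Lemma 3.3(i). ∎

## D General Unnormalized Densities

### D.1 Proof of Theorem 6.1

Let $v(y)=\log(f_P/\nu)(y)-\log(f_P/\nu)(0)$. Then $P\propto e^v\nu$, with $|v|\le2B$ and $\|\nabla v\|\le L$.

For bounded measurable $h:\mathbb R^d\to\mathbb C$, define
$$\mathcal Th(y)=-\int_0^{\pi/2}\!\!\int x\,h(y\cos\vartheta+x\sin\vartheta)\,\nu(dx)\,d\vartheta.$$
This is the Ornstein–Uhlenbeck solution of the Gaussian Stein equation (Barbour, 1990). Indeed, if $(O_s)$ is the Ornstein–Uhlenbeck semigroup and $h\in C_c^\infty$, Gaussian integration by parts gives $\mathcal Th=-\int_0^\infty\nabla O_sh\,ds$. This field is smooth and satisfies $\mathcal A_\nu\mathcal Th=h-\nu h$. For every bounded $h$, Bessel's inequality gives $\|\mathcal Th\|_\infty\le\frac\pi2\|h\|_\infty$.

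Let $C_b^1$ be the space of bounded $C^1$ functions with bounded gradient. For $w\in C_b^1$, put
$$\mathcal D(w,h)=w\,(h-\nu h)+(\nabla w+w\nabla v)\cdot\mathcal Th.$$
For $h\in C_c^\infty$, this equals $\mathcal A_P(w\,\mathcal Th)$.

**Lemma D.1.** Let the model be $m$-invisible, and let $\Phi=v(x_1)\cdots v(x_n)$ with $0\le n\le m$. Then $\mathbb E[\Phi\,\mathcal D(w,h)(Y)]=0$ for all deterministic $w\in C_b^1$ and bounded measurable $h$.

*Proof.* The function $\Psi$ is continuous and $\nu$ has full support, so the conditions of Lemma 3.3(ii) hold for every $z$. We have
$$v(x)=\int_0^1x\cdot(s_P-s_\nu)(rx)\,dr.$$
So $\Phi$ is an average of uniformly bounded functions, each depending on at most $m$ score values. Fubini's theorem gives $\mathbb E[\Phi R_\omega]=0$ for all $\omega$.

For $h\in C_c^\infty$, the field $g=w\mathcal Th$ is $C^1$, and both $g$ and $\mathcal A_Pg$ are uniformly bounded. Applying (A.1) to $g$ times a slowly varying cutoff, and passing to the limit, proves the claim for such $h$. The set of $h$ satisfying the claim is a vector space closed under bounded pointwise limits. It therefore contains all bounded Borel functions. ∎

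Let $\mathcal G$ be the set of measurable $g:\mathbb R^d\to\mathbb C$ with $\|\operatorname{Re}g\|_\infty<4B$ and $\|\operatorname{Im}g\|_\infty<1$. For $g\in\mathcal G$, we have $\operatorname{Re}e^g\ge|e^g|/2$. Hence
$$Q_g=e^g\nu/\nu(e^g)$$
is a well-defined complex measure. Its total variation norm is at most $2$, and its density with respect to $\nu$ is bounded by $2e^{8B}$.

**Lemma D.2.** Let $g\mapsto S_g$ be a deterministic map from $\mathcal G$ to the bounded measurable functions, holomorphic for the supremum norms, such that:

(a) $\|S_g\|_\infty\le M$ on $\mathcal G$;

(b) $Q_gS_g=0$ for real $g$;

(c) $S_{g_n}\to S_g$ pointwise whenever $g_n\to g$ pointwise in $\mathcal G$.

Then there is $r\in(0,1)$, depending only on $B$, such that every $m$-invisible model in $\mathcal M(B,L)$ satisfies
$$|\mathbb E\,S_v(Y)|\le M\,(1+2\pi e^{8B}L)\,r^{m+1}.$$

*Proof.* **Step 1: a finite-dimensional approximation.** Let $\chi$ be the tensor-product hat function convolved with an even mollifier. It is smooth, nonnegative and compactly supported, and
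$$\sum_{k\in\mathbb Z^d}\chi(y-k)=1,\qquad\sum_{k\in\mathbb Z^d}k\,\chi(y-k)=y.$$
Let $\eta\in C_c^\infty(\mathbb R^d,[0,1])$ equal one near the origin. For $0<\delta\le1$, set
$$v_\delta(y)=\eta(\delta y)\sum_kv(\delta k)\,\chi(y/\delta-k).$$
This is a finite combination of deterministic $C_c^\infty$ functions with coefficients $v(\delta k)$, and $|v_\delta|\le2B$.

The two identities above show that $\nabla v_\delta$ is bounded uniformly in $\delta$ and $P$. They also show that $v_\delta\to v$ and $\nabla v_\delta\to\nabla v$ pointwise as $\delta\to0$. By dominated convergence,
$$\varepsilon_\delta:=\mathbb E\|\nabla v(Y)-\nabla v_\delta(Y)\|\to0.$$

**Step 2: the interpolating function.** Let $\Omega=\{t\in\mathbb C:|\operatorname{Re}t|<2,\ |\operatorname{Im}t|<1/(2B)\}$. For $t\in\Omega$, we have $tv_\delta\in\mathcal G$. Define
$$\phi(t)=\mathbb E\,\mathcal D\big(e^{-tv_\delta},\,e^{tv_\delta}S_{tv_\delta}\big)(Y).$$
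The integrand is holomorphic and uniformly bounded on $\Omega$, and so is $\phi$. By (b) and analytic continuation in $t$, we have $\nu(e^{tv_\delta}S_{tv_\delta})=0$ on $\Omega$. Therefore
$$\phi(t)=\mathbb E\Big[\Big(S_{tv_\delta}+e^{-tv_\delta}(\nabla v-t\nabla v_\delta)\cdot\mathcal T\big(e^{tv_\delta}S_{tv_\delta}\big)\Big)(Y)\Big].$$
Since $|1-t|\le4$ and $|t|\le3$ on $\Omega$, it follows that
$$\sup_\Omega|\phi|\le M\Big(1+\frac\pi2e^{8B}(4L+3\varepsilon_\delta)\Big),\qquad|\phi(1)-\mathbb E\,S_{v_\delta}(Y)|\le\frac\pi2e^{8B}M\varepsilon_\delta.\tag{D.1}$$

**Step 3: the zero at the origin.** The two arguments of $\mathcal D$ are deterministic functions of the finite vector $(t\,v(\delta k))_k$. They are holomorphic near $0$, with values in $C_b^1$ and in the bounded functions respectively.

Since $\mathcal D$ is bilinear and continuous, the coefficient of $t^n$ in the integrand is a finite sum of terms $\Phi\,\mathcal D(w,h)(Y)$. In each term, $w$ and $h$ are deterministic, and $\Phi$ is a product of $n$ values of $v$. By Lemma D.1, the Taylor coefficients of $\phi$ of orders $0,\dots,m$ vanish.

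Let $\varrho$ be a conformal map from $\Omega$ onto the unit disc with $\varrho(0)=0$, and put $r=|\varrho(1)|$. The Schwarz lemma, applied to $\phi\circ\varrho^{-1}$, gives $|\phi(1)|\le r^{m+1}\sup_\Omega|\phi|$. We conclude by letting $\delta\to0$ in (D.1) and using (c). ∎

**The SKCE bound.** Let $a$ be a measurable centered Gaussian process with covariance $\kappa/\gamma^2$, and let $\omega\sim\Lambda$ be independent of it. Almost surely $a\in L^1(\nu)$. Since $\mathbb E_ae^{i(pa-p'a)}=\exp(-\mathrm{MMD}^2_\kappa(p,p')/2\gamma^2)$, we have
$$\mathrm{SKCE}=\mathbb E_{a,\omega}\big|\mathbb E\,S_v(Y)\big|^2,\qquad S_g(y)=e^{iQ_ga}\Big(e^{i\omega\cdot y}-\int e^{i\omega\cdot x}\,Q_g(dx)\Big).$$
For fixed $(a,\omega)$, Lemma D.2 applies with $M=3\exp(2e^{8B}\nu|a|)$. By Jensen's inequality,
$$\mathbb E_aM^2\le9\int\mathbb E_a\exp\big(4e^{8B}|a(y)|\big)\,\nu(dy)\le18\exp(8e^{16B}/\gamma^2).$$
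This proves the first bound.

**The coverage bound.** For $\lambda\in\mathbb R$, let
$$S_g(y)=\exp\big(i\lambda\,Q_g\{x:\varphi(x)\le\varphi(y)\}\big)-\int_0^1e^{i\lambda\alpha}\,d\alpha.$$
For real $g$, the law of $\varphi$ under $Q_g$ has no atoms, so (b) holds by the probability integral transform. Lemma D.2 applies with $M=3|\lambda|e^{2|\lambda|}$.

Let $\Delta(\lambda)$ be the difference between the characteristic functions of $U_\varphi$ and of the uniform law on $[0,1]$. We have shown that
$$|\Delta(\lambda)|\le C_B(1+L)\,|\lambda|\,e^{2|\lambda|}\,r^m,$$
with $C_B$ depending only on $B$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that, for every $A>0$,
$$\sup_\alpha|\mathbb P(U_\varphi\le\alpha)-\alpha|\le\frac1\pi\int_{-A}^A\frac{|\Delta(\lambda)|}{|\lambda|}\,d\lambda+\frac{24}{\pi A}.$$
With $A=\frac m4\log(1/r)$, the right side is at most
$$C_B(1+L)\,r^{m/2}+\frac{96}{\pi m\log(1/r)}.$$
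This proves the second bound. ∎

### D.2 Proof of Proposition 6.2

**The predictions.** Let $\iota:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\iota'\le2$. For $b\in\{0,1\}^J$, set
$$v_b(y)=\frac1J\sum_{j=1}^Jb_j\,\iota(Jy_1-j+1),\qquad N_b=\nu(e^{v_b}),\qquad f_b=e^{v_b}\nu/N_b.$$
Then $0\le v_b\le1$, $\|\nabla v_b\|\le2$ and $1\le N_b\le e$, so these predictions satisfy the bounds defining $\mathcal M(1,2)$. The score at any point depends on at most one bit of $b$. On $\{y_1<0\}$, it equals $s_\nu$.

**The outcomes.** Draw $k\sim\mathrm{Binomial}(m+1,1/2)$. Given $k$, let the bits be i.i.d. Bernoulli with mean $t_k=k/(m+1)$. For every polynomial $Q$ of degree at most $m$,
$$\mathbb E[(-1)^kQ(t_k)]=0,\tag{D.2}$$
because the left side is a multiple of an $(m+1)$-th finite difference of $Q$.

Let $F$ be the standard normal distribution function. For a function $H\in C_c^\infty((0,1/2))$ with $|H'|\le1$, to be chosen below, put
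$$h(y)=\tfrac13H'(F(y_1))\,\nu(y).$$
Then $\int h=0$, $|h|<\nu/e\le f_b$, and $h$ is supported in $\{y_1<0\}$. The model has input $X=(k,b)$ and prediction $f_b$, and $Y$ given $X$ has density $f_b+(-1)^kh$.

**Invisibility.** Since $s_P=s_\nu$ on the support of $h$, we have $\mathbb E[R_\omega\mid X]=(-1)^kc_\omega$ for a deterministic vector $c_\omega$. A bounded function of $m$ score values depends on at most $m$ bits. Its conditional mean given $k$ is therefore a polynomial of degree at most $m$ in $t_k$. By (D.2), $\Psi\equiv0$.

Now compare with the calibrated model in which $h$ is replaced by zero, changing one data pair at a time as in Section B.1. With everything except the current $(k,b)$ fixed, an $m$-query test is a decision tree of depth at most $m$ in $b$. Its conditional mean given $k$ is again a polynomial of degree at most $m$ in $t_k$. By (D.2), the two rejection probabilities agree.

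**Coverage.** Let $\alpha=0.05$ and $\varphi(y)=y_1$. Since $\alpha N_b<1/2$, the event $\{U_\varphi\le\alpha\}$ equals $\{F(Y_1)\le\alpha N_b\}$. Hence
$$\mathbb P(U_\varphi\le\alpha)=\alpha+\tfrac13\,\mathbb E\big[(-1)^kH(\alpha N_b)\big].$$
As $J\to\infty$, the law of large numbers gives $N_b-N(t_k)\to0$ in probability, where
$$N(t)=\int\exp\big(t\min(\max(y_1,0),1)\big)\,\nu(dy).$$
On $[0,1]$ we have $N'\ge1-F(1)>0.15$. So the points $\alpha N(t_k)$ lie in $[0.05,0.14]$ and are at least $0.0075/(m+1)$ apart.

We can therefore choose $H$, independently of $J$, with $H(\alpha N(t_k))=(-1)^k\,0.003/(m+1)$ for every $k$. Then $\mathbb P(U_\varphi\le\alpha)-\alpha$ tends to $0.001/(m+1)$ as $J\to\infty$. Taking $J$ large proves the proposition with $c_0=1/4000$. ∎
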